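# The price of forgetting the time order in $\mathbb L_\pi$ adaptive density estimation under β-mixing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We study *symmetric* density estimators, which use a dependent sample only through its empirical measure. The mixing coefficients satisfy $\beta_l\le Bl^{-(1+\theta)}$. The density is supported in $[0,1]$, has a known bound, and lies in a ball of $B_{s,p,q}$ with $p\ge\pi\ge2$ and $1/p<s<N+1$. For known $\theta$ and $B$, we prove that a symmetric estimator can reach the i.i.d. rate for the expected $\mathbb L_\pi$ loss on all these balls if and only if
$$\theta\ \ge\ \frac{\pi(\pi+2)(N+1)}{4N+6}-1 .$$
No symmetric estimator does so for all $B$ at once, whatever $\theta$. By contrast, an estimator using the time order needs only $\theta>\pi/2-1$ and no knowledge of $B$. The lower bounds rest on hidden Markov samples which, once shuffled, are exactly mixtures of i.i.d. samples from wrong densities.

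*Key words and phrases:* Adaptive estimation, absolute regularity, empirical measure, global thresholding, Besov spaces.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be consecutive observations of a strictly stationary process with marginal density $f$. We call an estimator *symmetric* if it is invariant under permutations of the observations. For independent data this is no restriction, since the empirical measure is sufficient. For dependent data it is a restriction, yet every rule computed from empirical wavelet coefficients obeys it, and so does every rule available once the dates of the observations are lost. We ask how much mixing a symmetric estimator needs in order to adapt to the smoothness of $f$.

Fix $2\le\pi<\infty$, an integer $N\ge0$ and $M_2>1$. Let
$$\mathcal F_{s,p,q}(M_1)=\{f\text{ density}:\ \operatorname{supp}f\subset[0,1],\ \|f\|_\infty\le M_2,\ \|f\|_{s,p,q}\le M_1\},$$
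where $\|\cdot\|_{s,p,q}$ is the Besov norm. For $\theta>-1$ and $B>0$, let $\mathcal M(\theta,B)$ be the class of strictly stationary processes with $\beta_l\le Bl^{-(1+\theta)}$ for all $l\ge1$. Nothing else is assumed about the joint laws. Throughout,
$$a=1+\theta,\qquad \rho(s)=\frac{s\pi}{2s+1},\qquad \rho_*=\rho(N+1).$$
Write $\mathcal R_n(\hat f;s,p,q,M_1)$ for the supremum of $\mathbb E\|\hat f-f\|_\pi^\pi$ over the processes of $\mathcal M(\theta,B)$ whose marginal density lies in $\mathcal F_{s,p,q}(M_1)$. The minimax rate for independent data is $n^{-\rho(s)}$ (Donoho *et al.* [6]). We call $\hat f$ *adaptive* if
$$\mathcal R_n(\hat f;s,p,q,M_1)=O(n^{-\rho(s)})\quad\text{for all }p\ge\pi,\ q\ge1,\ 1/p<s<N+1,\ M_1>0. \tag{1}$$

When $s$ is known, Viennet [16] obtains the i.i.d. rate under $\sum_l l^{\pi-2}\beta_l<\infty$. Dedecker and Merlevède [5] extend this to weaker coefficients. Tribouley and Viennet [15] prove that a version of the global thresholding estimator of Kerkyacharian *et al.* [7] is adaptive when
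$$\theta>\pi-2+\pi^2/2. \tag{2}$$
Their estimator is symmetric, and its threshold contains a weighted sum of the mixing coefficients. For $\pi=2$, the penalized estimators of Comte and Merlevède [4] ($\theta>3$) and of Lerasle [9] ($\theta>2$, in probability) share these two features. Lerasle [10] obtains a data-driven penalty for $\theta>2$ by resampling blocks, and so by using the time order.

The quadratic growth in (2) and the unknown constant in the threshold may look like defects of a proof. We show that both are forced by symmetry.

1. An adaptive symmetric estimator exists if and only if
$$\theta\ge\theta_*:=\frac{\pi+2}{2}\,\rho_*-1 \tag{3}$$
(Corollary 3.1). In particular $\theta\ge\pi^2/4+\pi/2-1$ suffices for every $N$. For $\pi=2$ this is $\theta\ge1$.
2. For $\theta>\pi/2-1$ and $p=\pi$, we describe, up to logarithms, all the rates that one symmetric estimator can attain simultaneously (Corollary 3.2).
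3. If unbounded densities and all $0<s<N+1$ are allowed, a symmetric estimator needs $\theta\ge\pi-2+\pi\rho_*$ (Proposition 3.1). As $N\to\infty$, this bound tends to the one in (2).
4. No symmetric estimator is adaptive for all $B$, even if only geometrically mixing processes are considered (Theorem 3.3).

For comparison, Theorem 3.4 gives a non-symmetric estimator which is adaptive for $\theta>\pi/2-1$ and uses neither $B$ nor $M_2$. Thus adaptation requires the time order when $\pi/2-1<\theta<\theta_*$.

The value of $\theta_*$ has a simple explanation. At regularity $1/\pi$, an adaptive estimator must reproduce a bump of bounded height and width $h\asymp n^{-\pi/(\pi+2)}$. Such a bump is made of $L\asymp nh$ points. A process of $\mathcal M(\theta,B)$ with a smooth marginal can emit these points in one burst, with probability of order $nL^{-a-1}$. A symmetric estimator cannot tell the burst from a true bump. Its risk is then at least of order $h\,nL^{-a-1}\asymp n^{-2a/(\pi+2)}$, and (3) says that this is at most $n^{-\rho_*}$.

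That clustering can imitate heterogeneity goes back to Bartlett [1] for point processes. Playing one risk against another is the method of Brown and Low [3]. Related trade-offs appear in Liu and Gao [12] for contaminated samples and in [17] for adaptively collected data. Our upper bound for symmetric estimators follows [15] in combining coupling with Talagrand's inequality, but applies them to a different norm. Theorem 3.4 uses medians of block means, as Lerasle and Oliveira [11] do.

Section 2 contains the notation and two probabilistic results. Section 3 presents the estimators and the statistical results, and Section 4 the proofs.

## 2. WAVELETS AND ABSOLUTELY REGULAR PROCESSES

### 2.1. Wavelets and Besov spaces

Let $\varphi,\psi$ be a bounded, compactly supported scaling function and wavelet generating an orthonormal basis, with $\int t^i\psi(t)\,dt=0$ for $0\le i\le N$. For $j\ge0$ put $D_j=2^j$ and $e_{jk}(x)=\psi(2^jx-k)$. Put also $D_{-1}=1$ and $e_{-1,k}(x)=\varphi(x-k)$. At level $j$ we keep only the indices $k$ for which the support of $e_{jk}$ meets $[0,1]$. There are at most $CD_j$ of them.

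For vectors at level $j$, set
$$|v|_r=\Big(D_j^{-1}\sum_k|v_k|^r\Big)^{1/r},\qquad \langle u,v\rangle=D_j^{-1}\sum_ku_kv_k .$$
The exponent conjugate to $r$ is written $r'$. Define
$$G_j(x)=(D_je_{jk}(x))_k,\qquad z_j=\mathbb E\,G_j(X_0),$$
so that $f=\sum_{j,k}z_{jk}e_{jk}$. The supports at one level have bounded overlap, whence
$$\Big\|\sum_kv_ke_{jk}\Big\|_r\le C|v|_r,\qquad |G_j(x)|_r\le CD_j^{1-1/r}. \tag{4}$$
Moreover $|z_{jk}|\le\bar M:=M_2\max(\|\varphi\|_1,\|\psi\|_1)$.

We need two standard facts on Besov spaces. First, if $f\in\mathcal F_{s,p,q}(M_1)$ with $p\ge\pi$ and $0<s<N+1$, then (see [15, (8)])
$$|z_j|_\pi\le CD_j^{-s}. \tag{5}$$
Second, fix a $C^\infty$ density $\chi$ supported in $[0,1]$. For $s>0$ and $h\le1$,
$$\Big\|\sum_kv_k\,\chi\Big(\frac{\cdot-x_0}{h}-k\Big)\Big\|_{s,\pi,q}\le Ch^{-s}\Big(h\sum_k|v_k|^\pi\Big)^{1/\pi}. \tag{6}$$
This follows by interpolation between $\mathbb L_\pi$ and a Sobolev space of integer order larger than $s$.

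### 2.2. Absolutely regular sequences

The coefficient $\beta_l$ is the total variation distance between the joint law of $((X_i)_{i\le0},(X_i)_{i\ge l})$ and the product of its two marginals.

The following construction produces all our lower bounds. Let $\mu$ be a probability on a finite set, let $(g_y)$ be densities indexed by this set, and let $L\ge1$. Let $(Y_t)_{t\in\mathbb R}$ be the stationary process which is redrawn from $\mu$ at the times of a Poisson process of intensity $1/L$. Independently of $Y$, let $(T_i)_{i\in\mathbb Z}$ have $T_0=0$ and i.i.d. standard exponential increments. Given $Y$ and $T$, draw the $X_i$ independently, $X_i$ with density $g_{Y_{T_i}}$.

**THEOREM 2.1.** – *The process $(X_i)$ is strictly stationary, its marginal density is $\sum_y\mu_yg_y$, and*
$$\beta_l\le\Big(1-\sum_y\mu_y^2\Big)(1+1/L)^{-l}.$$
*Conditionally on $Y$ and $T_{n+1}$, the empirical measure of $X_1,\dots,X_n$ has the law of the empirical measure of $n$ independent variables with density*
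$$\bar g=\frac1{T_{n+1}}\int_0^{T_{n+1}}g_{Y_t}\,dt .$$

The second result shows that bursts account for the tails of the clipped coefficients. When $\theta>\pi/2-1$, we fix $m\in(\pi/2,a)$ and put $\varepsilon=2/\pi-1/m\in(0,1)$. Let $\hat z_j=n^{-1}\sum_{i\le n}G_j(X_i)$, and obtain $\tilde z_j$ by projecting each coordinate of $\hat z_j$ onto $[-\bar M,\bar M]$. Set
$$\tau_j=K_0\Big(\frac{D_j+(\log n)^{1/\varepsilon}}{n}\Big)^{1/2},\qquad L_j(x)=n\max\big(xD_j^{1/\pi-1},\,x^\pi\big).$$
Up to a constant, $L_j(x)$ is the number of observations that must be moved to change $\tilde z_j$ by $x$ in the norm $|\cdot|_\pi$.

**THEOREM 2.2.** – *Let $\theta>\pi/2-1$. There are constants $K_0$ and $C$, depending only on $\pi,\theta,m,B,M_2$ and the wavelets, with the following property. For every process of $\mathcal M(\theta,B)$ whose marginal density is supported in $[0,1]$ and bounded by $M_2$, and for $n\ge3$, $D_j\le n$ and $x\ge\tau_j$,*
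$$\mathbb P\big(|\tilde z_j-z_j|_\pi\ge x\big)\le C(\log n)^{a+1}\,n\,L_j(x)^{-(a+1)} .$$

## 3. ESTIMATION

### 3.1. Symmetric estimators

For $s>0$, let
$$\sigma=\max(s,1/\pi),\qquad \kappa_s=\frac{(a+1)(\sigma+1-1/\pi)}{\sigma\pi}-1 .$$
Then $-1<\kappa_s\le a$, and $\kappa_s=a$ for $s\le1/\pi$.

Let $\theta>\pi/2-1$, choose $0<R<a$, and put $J=\lfloor\log_2n\rfloor$ and $\Delta=n^{-R}(\log n)^{\pi a}$. The quantity
$$H_j(x)=n\,x^\pi L_j(x)^{-(a+1)}$$
measures the expected cost of accepting a spurious level of norm $x$. We keep a level when its norm is above the noise and this cost is small:
$$A_j=\{x\ge4\tau_j:\ H_j(x)\le\Delta\},\qquad \hat f_R=\sum_{j=-1}^J\mathbf 1\{|\tilde z_j|_\pi\in A_j\}\sum_k\tilde z_{jk}e_{jk}.$$
This estimator is symmetric. If $a+1>\pi$, then $H_j$ is decreasing, and $\hat f_R$ is simply global thresholding of the clipped coefficients with a raised threshold.

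**THEOREM 3.1.** – *Let $\theta>\pi/2-1$ and $0<R<a$. For $0<s<N+1$, $p\ge\pi$, $q\ge1$ and $M_1>0$,*
$$\mathcal R_n(\hat f_R;s,p,q,M_1)\le C\Big(n^{-\rho(s)}+n^{-(a-R)/\kappa_s}+n^{-R}(\log n)^{\pi a+\pi+a+2}\Big).$$
*The second term is omitted when $\kappa_s\le0$.*

For the lower bounds, fix a $C^\infty$ density $f_0$ supported in $[0,1]$ with $\|f_0\|_\infty<M_2$. Given $s>0$ and $q\ge1$, take any $M_1>\|f_0\|_{s,\pi,q}$. We attach two risks to an estimator $\hat f$:

- $U_n$ is the supremum of $\mathbb E\|\hat f-g\|_\pi^\pi$ over **i.i.d.** samples from densities $g\in\mathcal F_{s,\pi,q}(M_1)$;
- $V_n$ is the supremum of $\mathbb E\|\hat f-f_0\|_\pi^\pi$ over the processes of $\mathcal M(\theta,B)$ whose marginal density is **exactly $f_0$**.

**THEOREM 3.2.** – *Let $\theta>-1$, $B>0$ and $0<r\le R$. If a sequence of symmetric estimators satisfies $U_n=O(n^{-r})$ and $V_n=O(n^{-R})$, then*
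$$R+\kappa_s\,r\le a .$$

The two theorems match.

**COROLLARY 3.1.** – *Let $B>0$. An adaptive symmetric estimator exists if and only if $\theta\ge\theta_*$. In that case $\hat f_{\rho_*}$ is adaptive.*

**COROLLARY 3.2.** – *Let $\theta>\pi/2-1$. Let $r$ be a positive nondecreasing function on $(0,N+1)$, with supremum $R$. The following are equivalent.*

(i) *For some symmetric estimator and some $c$, $\mathcal R_n(\hat f;s,\pi,\infty,M_1)=O(n^{-r(s)}(\log n)^c)$ for all $s\in(0,N+1)$ and $M_1>0$.*

(ii) *For all $s\in(0,N+1)$, $r(s)\le\rho(s)$ and $R+\kappa_sr(s)\le a$.*

*Under* (ii), *one may take $\hat f=\hat f_R$.*

The gain from (2) to (3) is due to clipping, which exploits the bound $M_2$. Without such a bound we meet the expression $\pi-2+\pi\rho(s)$ that appears at the end of Section 4.5 of [15].

**PROPOSITION 3.1.** – *Take $M_2=\infty$. If a symmetric estimator satisfies $\mathcal R_n(\hat f;s,\pi,\infty,M_1)=O(n^{-\rho(s)})$ for all $0<s<N+1$ and $M_1>0$, then $\theta\ge\pi-2+\pi\rho_*$.*

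*Remark.* – Condition (3) concerns the expected loss. With $\Delta=\infty$, our symmetric estimator reaches the i.i.d. rate in probability as soon as $\theta>\pi/2-1$. This is checked in Section 4.4.

### 3.2. The mixing constant and the time order

The threshold of $\hat f_R$ depends on $B$ through $K_0$. The next result shows that some such dependence is unavoidable.

**THEOREM 3.3.** – *Let $s>1/\pi$, and let $f_0$ and $U_n$ be as above. There is $c>0$ such that the following holds for every $L\ge1$, all $n\ge n_0(L)$ and every symmetric estimator. If $U_n\le c\,(n/L)^{-\rho(s)}$, then some stationary process with marginal density $f_0$ and $\beta_l\le(1+1/L)^{-l}$ satisfies*
$$\mathbb E\|\hat f-f_0\|_\pi^\pi\ge c\,(n/L)^{-\rho(s)} .$$

Take $s<N+1$ and suppose that $U_n=O(n^{-\rho(s)})$. The hypothesis then holds for some fixed $L$, and the processes of the theorem lie in $\mathcal M(\theta,B)$ for some fixed $B$. The conclusion contradicts (1) at every regularity larger than $s$. Hence no symmetric estimator is adaptive for all $B$.

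Tribouley and Viennet recommend raising the threshold when independence is in doubt. Theorem 3.3 shows that every symmetric method pays a price of this kind. To be safe against a correlation length $L$, it must accept the risk of a sample of size $n/L$ on independent data.

Both obstructions disappear when the order is used. Let $\theta>\pi/2-1$, let $Q$ be an odd integer with $Q\varepsilon\ge\pi$, and put $\nu=\lfloor n/(4Q)\rfloor$. Select $2Q$ stretches of $\nu$ consecutive observations, separated by gaps of length $\nu$. Let $\hat z_j^{(i)}$ be the average of $G_j$ over the $i$-th stretch.

Let $\bar z_j$ be the coordinatewise median of $\hat z_j^{(1)},\dots,\hat z_j^{(Q)}$. Choose $u_j$ measurably, with $|u_j|_{\pi'}=1$ and $\langle u_j,\bar z_j\rangle=|\bar z_j|_\pi$. Let $W_j$ be the median of the numbers $\langle u_j,\hat z_j^{(i)}\rangle$, $Q<i\le2Q$. Define $\check f$ by restricting
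$$\sum_{j=-1}^J\mathbf 1\{W_j\ge(D_j/n)^{1/2}\}\sum_k\bar z_{jk}e_{jk}$$
to $[0,1]$ and projecting its values onto $[0,\log n]$.

**THEOREM 3.4.** – *Let $\theta>\pi/2-1$. The estimator $\check f$, which depends on neither $B$ nor $M_2$, is adaptive for every $B>0$ and $M_2>1$.*

## 4. PROOFS

The positive constants $c,C$ may change from line to line. They never depend on $n$, on $j$, or on the process within the class considered. When one level is fixed, we drop the index $j$.

### 4.1. Preliminary results

We use three known tools.

*Coupling* (Berbee [2]; see [15, Section 4.2]). Cut the time axis into blocks of length $\nu$. There is a sequence $(X_i^*)$ whose odd blocks are independent and whose even blocks are independent. Each of its blocks has the law of the corresponding block of $(X_i)$, and differs from it with probability at most $\beta_\nu$.

*Covariance inequality* ([16, Lemma 4.1]). For each $l\ge1$ there is a function $b_l$ with values in $[0,1]$ such that $\mathbb E\,b_l(X_0)\le\beta_l$ and, for all bounded $u$,
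$$|\operatorname{Cov}(u(X_0),u(X_l))|\le2\,\mathbb E[b_lu^2(X_0)].$$

*Talagrand's inequality* ([14]; see Klein and Rio [8]). Let $S$ be a finite sum of independent centered vectors, each of norm at most $A$, in a finite-dimensional normed space. Suppose that $\operatorname{Var}\ell(S)\le v$ for every linear form $\ell$ of norm at most one. Then, with a universal constant $C$,
$$\mathbb P\big(\|S\|>2\,\mathbb E\|S\|+C(\sqrt{vt}+At)\big)\le e^{-t},\qquad t>0. \tag{7}$$

In the next two lemmas, the process satisfies the assumptions of Theorem 2.2.

**LEMMA 4.1.** – *There are numbers $w_k\ge0$ with $|w|_{\pi/2}\le C$ such that, for every finite $I\subset\mathbb Z$ and every vector $u$,*
$$\operatorname{Var}\sum_{i\in I}G_k(X_i)\le|I|Dw_k,\qquad \operatorname{Var}\sum_{i\in I}\langle u,G(X_i)\rangle\le C|I|D^{1-\varepsilon}|u|_{\pi'}^2 .$$

*Proof.* Put $b_0=1$, $b=\sum_{l\ge0}b_l$ and $\omega=4bf$. The covariance inequality bounds the variance of $\sum_{i\in I}F(X_i)$ by $|I|\int\omega F^2$ for every bounded $F$. Since $0\le b_l\le1$, telescoping gives $b^m\le m\sum_l(l+1)^{m-1}b_l$. As $m<a$, we get $\|\omega\|_m\le C$.

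Take $w_k=D\int\omega e_k^2$. Jensen's inequality and bounded overlap give $|w|_{\pi/2}\le C\|\omega\|_{\pi/2}\le C$.

Next, $\langle u,G\rangle=\sum_ku_ke_k$. Hölder's inequality, (4) and $2m'\ge\pi'$ yield
$$\int\omega\langle u,G\rangle^2\le C|u|_{2m'}^2\le CD^{2/\pi'-1/m'}|u|_{\pi'}^2=CD^{1-\varepsilon}|u|_{\pi'}^2.\qquad\square$$

The next proof lets the block length depend on the size of the deviation, as in Rio's proof of the Fuk–Nagaev inequality [13, Chapter 6].

**LEMMA 4.2.** – *Let $D\le n$, $I\subset\{1,\dots,n\}$ and $Z^I=n^{-1}\sum_{i\in I}(G(X_i)-z)$. With $\Phi(y)=\min(y^\pi,y)$,*
$$\mathbb E\,D^{-1}\sum_k\Phi(|Z_k^I|)\le C(D/n)^{\pi/2}.$$

*Proof.* Put $\delta=D/n$. Each summand of $Z_k^I$ is bounded by $C_1\delta$. For $y\ge6\pi C_1\delta$, apply the coupling with $\nu=\lfloor y/(6\pi C_1\delta)\rfloor$. This splits $Z^I$ into an odd sum, an even sum and a remainder. By (4), the remainder has expected norm $|\cdot|_1$ at most $C\beta_\nu$.

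In coordinate $k$, each of the two sums has independent centered terms bounded by $y/(6\pi)$, and variance at most $\delta w_k$. By Bennett's inequality, it exceeds $y/3$ in absolute value with probability at most $2(1+y^2/(18\pi\delta w_k))^{-\pi}$. Treating the remainder by Markov's inequality, we obtain
$$D^{-1}\sum_k\mathbb P(|Z_k^I|>y)\le CD^{-1}\sum_k\Big(1+\frac{cy^2}{\delta w_k}\Big)^{-\pi}+\frac Cy\Big(\frac y\delta\Big)^{-a}.$$

Integrate this against $\Phi'(y)\,dy$. For the first term use $\Phi'(y)\le\pi y^{\pi-1}$, which gives $C\delta^{\pi/2}|w|_{\pi/2}^{\pi/2}$. For the second use $\Phi'(y)\le\pi y^{\pi/2}$, which gives $C\delta^{\pi/2}$ because $a>\pi/2$. The range $y<6\pi C_1\delta$ contributes at most $C\delta^\pi$. $\square$

### 4.2. Proof of Theorem 2.1

The sequence $(Y_{T_i})$ is a stationary Markov chain. Its $l$-step transition from $y$ is $\lambda\delta_y+(1-\lambda)\mu$, where $\lambda=(1+1/L)^{-l}$ is the probability that no redraw occurs. Its $l$-th mixing coefficient is therefore $\lambda\sum_y\mu_y(1-\mu_y)$. Each $X_i$ is a function of $Y_{T_i}$ and of an independent innovation, so $(X_i)$ is stationary and obeys the same bound.

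Given $Y$ and $T_{n+1}$, the times $T_1,\dots,T_n$ are the order statistics of $n$ independent uniform variables on $[0,T_{n+1}]$. After a uniform random permutation, the pairs $(T_i,X_i)$ are thus conditionally i.i.d., and their second components have density $\bar g$. A permutation does not change the empirical measure. $\square$

### 4.3. Proof of Theorem 2.2

Put $Z=\hat z-z$ and $L=L_j(x)$. Since $|z_k|\le\bar M$, we have $|\tilde z_k-z_k|\le\min(|Z_k|,2\bar M)$. In particular $|\tilde z-z|_\pi$ is bounded, so we may assume that $x\le C$, and hence that $L\le Cn$.

The clipped error is not a norm of $Z$. We control it through the norm
$$\|v\|_*=\inf\big\{|v^{(1)}|_\pi/x+|v^{(2)}|_1/x^\pi:\ v=v^{(1)}+v^{(2)}\big\}.$$
If $Z=v^{(1)}+v^{(2)}$, then
$$|\tilde z-z|_\pi\le|v^{(1)}|_\pi+\big((2\bar M)^{\pi-1}|v^{(2)}|_1\big)^{1/\pi}.$$
So there is $\alpha>0$, depending only on $\bar M$ and $\pi$, such that $\|Z\|_*\le2\alpha$ implies $|\tilde z-z|_\pi<x$. By (4), for every $y$,
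$$\|G(y)\|_*\le C\min(D^{1-1/\pi}/x,\ x^{-\pi})=Cn/L. \tag{8}$$
By convexity, the same bound holds for $\|z\|_*$.

Let $\nu=\lfloor c_0L/\log n\rfloor$, with $c_0$ small enough that $\nu\le n$. If $\nu=0$ or $n\nu^{-a-1}>1$, the asserted bound is trivial for $C$ large. Otherwise apply the coupling with blocks of length $\nu$. Outside an event of probability at most $2Bn\nu^{-a-1}$, the vector $Z$ is the sum of the odd and even coupled sums. Let $S$ be one of these two sums, and $I$ its set of time indices. We estimate the three quantities in (7).

*Size of the terms.* By (8), each block term has norm at most $C\nu/L\le Cc_0/\log n$.

*Variance.* If $\langle u,\cdot\rangle$ has norm at most one for $\|\cdot\|_*$, then $|u|_{\pi'}\le1/x$. Young's inequality gives $D^{1-\varepsilon}\log n\le D+(\log n)^{1/\varepsilon}$. By Lemma 4.1, applied to each block, we can take
$$v=\frac{CD^{1-\varepsilon}}{nx^2}\le\frac C{K_0^2\log n}.$$

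*Expectation.* Split $Z^I$ according to whether $|Z_k^I|\le1$ or not. Since $x\ge K_0(D/n)^{1/2}$, Lemma 4.2 gives $\mathbb E\|Z^I\|_*\le C/K_0$ for $K_0\ge1$. By (8),
$$\mathbb E\|S-Z^I\|_*\le C\frac nL\beta_\nu\le C\frac\nu L\,n\nu^{-a-1}\le Cc_0 .$$

Apply (7) with $t=a\log n$. For $c_0$ small and $K_0$ large, it gives $\mathbb P(\|S\|_*>\alpha)\le n^{-a}$. Therefore
$$\mathbb P(|\tilde z-z|_\pi\ge x)\le2n^{-a}+2Bn\nu^{-a-1}.$$
Since $L\le Cn$ and $\nu\ge c_0L/(2\log n)$, the theorem follows. $\square$

### 4.4. Proof of Theorem 3.1

Fix $j\le J$ and write $\zeta=|z_j|_\pi$, $t=|\tilde z_j|_\pi$ and $E=|\tilde z_j-z_j|_\pi$. Then $|t-\zeta|\le E\le t+\zeta$. The loss $\ell_j$ at this level equals $E$ if $t\in A_j$, and $\zeta$ otherwise. By (5), $3\zeta\le C_1D_j^{-s}$. With the convention $\sup\emptyset=0$, define
$$d_j=\sup\{0<x\le C_1D_j^{-s}:H_j(x)>\Delta\},\qquad \Lambda_j=\sup\{x\in A_j:x\le4E\}.$$

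**1. A pathwise bound.** We claim that
$$\ell_j\le8\min(\zeta,\tau_j)+2\max(d_j,\Lambda_j). \tag{9}$$
Distinguishing whether $H_j(x)>\Delta$ or not, we first see that
$$4\tau_j\le x\le\min(3\zeta,4E)\quad\Longrightarrow\quad x\le\max(d_j,\Lambda_j). \tag{10}$$

Suppose that the level is discarded, so that $\ell_j=\zeta$. We may assume $\zeta>8\tau_j$.

- If $E\ge\zeta/2$, apply (10) with $x=\zeta$.
- If $E<\zeta/2$, then $4\tau_j<t\le3\zeta/2$. As $t\notin A_j$, we have $H_j(t)>\Delta$. Thus $\zeta\le2t\le2d_j$.

Suppose that the level is kept, so that $\ell_j=E$ and $t\in A_j$.

- If $t\ge2\zeta$, then $t\le2E$, so $t\le\Lambda_j$. Thus $E\le3t/2\le3\Lambda_j/2$.
- If $t<2\zeta$, then $\zeta>2\tau_j$ and $E\le3\zeta$. Either $E<4\tau_j=4\min(\zeta,\tau_j)$, or (10) applies with $x=E$.

This proves (9).

**2. The term $d_j$.** If $x\le C_1D_j^{-s}$, then $L_j(x)\ge cn\,x^{(\sigma+1-1/\pi)/\sigma}$. To see this, use the first entry of the maximum defining $L_j$ when $s>1/\pi$, and the second entry otherwise. Hence $H_j(x)\le Cn^{-a}x^{-\pi\kappa_s}$.

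If $\kappa_s\le0$, it follows that $d_j=0$ for all $j$ once $n$ is large, because $R<a$. If $\kappa_s>0$, then, since $\kappa_s\le a$,
$$d_j^\pi\le C(n^a\Delta)^{-1/\kappa_s}\le Cn^{-(a-R)/\kappa_s}(\log n)^{-\pi}.$$

**3. The term $\Lambda_j$.** Consider the numbers $y=4\tau_j2^i$, $i\ge0$, such that $[y,2y)$ meets $A_j$. Then
$$\Lambda_j^\pi\le\sum_y(2y)^\pi\mathbf 1\{E\ge y/4\}.$$
Since $E$ is bounded, only $O(\log n)$ terms can be nonzero. The function $H_j$ changes by a bounded factor when its argument does, so $H_j(y/4)\le C\Delta$ for these $y$. Theorem 2.2 now gives
$$\mathbb E\Lambda_j^\pi\le C(\log n)^{a+2}\Delta.$$

**4. Summation.** We have
$$\sum_{j\le J}\min(D_j^{-s},\tau_j)\le Cn^{-s/(2s+1)}+Cn^{-1/2}(\log n)^{1+1/(2\varepsilon)}\le Cn^{-s/(2s+1)}.$$
By (4) and (5), the levels $j>J$ contribute at most $Cn^{-s}$ to $\|\hat f_R-f\|_\pi$. Minkowski's inequality over the $J+2$ remaining levels, with (4) and (9), completes the proof. $\square$

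*Proof of the Remark.* For $K_0\ge1$, the two entries of $L_j(\tau_j)$ are at least $n^{1/2}D_j^{1/\pi-1/2}$ and $n^{1-\pi/2}D_j^{\pi/2}$. Their maximum is at least $n^{2/(\pi+2)}$. Since $a>\pi/2$, Theorem 2.2 shows that, with probability tending to one, $E<\tau_j$ at all levels $j\le J$. On this event $\Lambda_j=0$. Also $d_j=0$ when $\Delta=\infty$, and (9) gives the rate. $\square$

### 4.5. Proofs of Theorem 3.2 and Proposition 3.1

**LEMMA 4.3.** – *Consider a process as in Theorem 2.1 with marginal density $f_0$. Suppose that, with probability at least $P_0$, $\bar g\in\mathcal F_{s,\pi,q}(M_1)$ and $\|\bar g-f_0\|_\pi\ge2\lambda$. If $\hat f$ is symmetric and $U_n\le\lambda^\pi/2$, then $\mathbb E\|\hat f-f_0\|_\pi^\pi\ge P_0\lambda^\pi/2$.*

*Proof.* Condition on $Y$ and $T_{n+1}$. By Theorem 2.1, $\hat f$ has the law it would have under an i.i.d. sample from $\bar g$. On the stated event, Markov's inequality gives $\|\hat f-\bar g\|_\pi\le\lambda$ with conditional probability at least $1/2$. In that case $\|\hat f-f_0\|_\pi\ge\lambda$. $\square$

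Choose an interval $[x_0,x_0+h_0]$ on which $f_0\ge c_*>0$. For $h\le h_0$, put $\chi_h(x)=h^{-1}\chi((x-x_0)/h)$.

**LEMMA 4.4.** – *There is $c_1\in(0,1/4]$, depending only on $a$ and $B$, with the following property. Let $L\le n/4$, $nL^{-a-1}\le1$ and $\eta=c_1L^{-a}$, and suppose that $\eta\chi_h\le f_0$. Then $\mathcal M(\theta,B)$ contains a process as in Theorem 2.1, with marginal density $f_0$, such that with probability at least $c\,nL^{-a-1}$*
$$\bar g=(1-t)f_0+t\chi_h\quad\text{for some }t\in\Big[\frac L{4n},\frac{2L}n\Big]. \tag{11}$$

*Proof.* The assumptions imply $L\ge1$ and $\eta\le L/(4n)$. Take two states, with
$$\mu=(1-\eta,\eta),\qquad g_0=\frac{f_0-\eta\chi_h}{1-\eta},\qquad g_1=\chi_h.$$
The marginal density is $f_0$. Moreover $\beta_l\le2\eta e^{-l/(2L)}\le Bl^{-a}$ for $c_1$ small.

The process $Y$ jumps from $0$ to $1$ at rate $\eta/L$, and back at rate $(1-\eta)/L$. Consider the event on which:

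- $n\le T_{n+1}\le2n$ and $Y_0=0$;
- $Y$ enters state $1$ before time $n/2$ and stays there for a duration between $L$ and $2L$;
- $Y$ then remains in state $0$ until time $2n$.

Its probability is at least
$$c\,(1-e^{-n\eta/(2L)})\,e^{-2n\eta/L}\ge c\,n\eta/L.$$
On this event, the fraction $w$ of $[0,T_{n+1}]$ spent in state $1$ lies in $[L/(2n),2L/n]$. Finally, $\bar g=(1-w)g_0+wg_1$ has the form (11) with $t=(w-\eta)/(1-\eta)$. $\square$

*Proof of Theorem 3.2.* For $h$ small, put
$$u=h^{\sigma\pi},\qquad L=c_0\,n\,h^{\sigma+1-1/\pi},$$
where $c_0$ is a small constant. Then $nL^{-a-1}$ is a constant multiple of $n^{-a}u^{-(1+\kappa_s)}$. It is at most $1$ when $u\ge Cn^{-a/(1+\kappa_s)}$, which we assume.

For $0\le t\le2L/n$, we have by (6)
$$\|t\chi_h\|_\infty\le Cc_0h^{\sigma-1/\pi}\le Cc_0,\qquad \|t\chi_h\|_{s,\pi,q}\le Cc_0h^{\sigma-s}\le Cc_0 .$$
For $c_0$ small, it follows that $\eta\chi_h\le f_0$ and that every density (11) belongs to $\mathcal F_{s,\pi,q}(M_1)$. For $h$ small, such a density also satisfies
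$$\|\bar g-f_0\|_\pi\ge\frac L{4n}\big(h^{1/\pi-1}\|\chi\|_\pi-\|f_0\|_\pi\big)\ge c\,h^\sigma. \tag{12}$$
Lemmas 4.3 and 4.4 therefore give
$$V_n\ge c\,n^{-a}u^{-\kappa_s}\qquad\text{whenever }C\max\big(U_n,\,n^{-a/(1+\kappa_s)}\big)\le u\le c .$$

If $\kappa_s\le0$, a constant $u$ gives $R\le a$, which suffices. If $\kappa_s>0$, take $u=Cn^{-r_1}$ with $r_1=\min(r,a/(1+\kappa_s))$. This gives $R\le a-\kappa_sr_1$. If we had $r_1<r$, this would read $R\le r_1<r$, contrary to the assumption. So $r_1=r$. $\square$

*Proof of Proposition 3.1.* Suppose that $a+1<\pi(1+\rho_*)$. The class $\mathcal M(\theta,B)$ shrinks as $\theta$ grows, and $\pi\rho_*>1$. We may therefore increase $a$ and assume also that $a\ge\pi$.

Fix $s<1/\pi$. Take $h=C_2n^{-1/(2s+1)}$ and $L=c_0nh^{s+1-1/\pi}\asymp h^{-(s+1/\pi)}$. Since $a\ge\pi$, both $L^{-a}/h$ and $nL^{-a-1}$ tend to zero. Thus Lemma 4.4 applies for large $n$.

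The Besov bound above and (12) remain true with $s$ in place of $\sigma$, and no uniform bound is needed. For $C_2$ large, Lemma 4.3 gives
$$V_n\ge c\,h^{s\pi}\,nL^{-a-1}\asymp n^{-e(s)},\qquad e(s)=\frac{s(\pi+a-1)+(a+1)/\pi-1}{2s+1}.$$
As $s\to0$, $e(s)\to(a+1)/\pi-1<\rho_*$. This contradicts $V_n=O(n^{-\rho(s')})$ for all $s'<N+1$. $\square$

### 4.6. Proofs of the corollaries

*Corollary 3.1.* Suppose that a symmetric estimator is adaptive. Theorem 3.2 gives $\rho(s')+\kappa_s\rho(s)\le a$ for $1/\pi<s<s'<N+1$. Letting $s\downarrow1/\pi$ and $s'\uparrow N+1$, we get
$$\rho_*+\frac{a\pi}{\pi+2}\le a, \tag{13}$$
which is (3).

Conversely, assume (13). Since $\rho_*\ge\pi/3$, we have $a>\pi/2>\rho_*$, so Theorem 3.1 applies with $R=\rho_*$. Its last term is $O(n^{-\rho(s)})$ for every $s<N+1$. It remains to check that $\kappa_s\rho(s)\le a-\rho_*$.

For $s\le1/\pi$, the function $\kappa_s\rho(s)=a\rho(s)$ is increasing. For $s\ge1/\pi$,
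$$\kappa_s\rho(s)=\frac{(a+1-\pi)s+(a+1)(1-1/\pi)}{2s+1},$$
which is decreasing because $a+1-\pi<2(a+1)(1-1/\pi)$. The maximum is thus $a\pi/(\pi+2)$, attained at $s=1/\pi$, and (13) concludes. $\square$

*Corollary 3.2.* Under (ii) we have $R\le\rho_*<a$, and Theorem 3.1 gives (i).

Under (i), the classical lower bound for independent data gives $r(s)\le\rho(s)$. Theorem 3.2, with slightly decreased exponents to absorb the logarithms, gives $r(s')+\kappa_sr(s)\le a$ for $s\le s'$. Let $s'\uparrow N+1$. $\square$

### 4.7. Proof of Theorem 3.3

In this proof the constants do not depend on $L$. Put
$$K=\lfloor c_0(n/L)^{1/(2s+1)}\rfloor,\qquad v=(KL/n)^{1/2},\qquad \phi_k(x)=\chi\big(K(x-x_0)/h_0-k\big),\quad 0\le k<K.$$
Apply Theorem 2.1 with $\mu$ uniform on $\{0,\dots,K-1\}$ and
$$g_k=f_0+c_2\Big(K\phi_k-\sum_i\phi_i\Big),\qquad c_2=c_*/\|\chi\|_\infty .$$
These are densities, and their average is $f_0$. We have $\bar g=f_0+c_2\sum_k\xi_k\phi_k$, where $(1+\xi_k)/K$ is the fraction of $[0,T_{n+1}]$ spent in state $k$. With $S=(K^{-1}\sum_k|\xi_k|^\pi)^{1/\pi}$, disjointness of the supports and (6) give
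$$\|\bar g-f_0\|_\pi=cS,\qquad \|\bar g-f_0\|_{s,\pi,q}\le CK^sS,\qquad \|\bar g-f_0\|_\infty\le CK^{1/\pi}S. \tag{14}$$

The redraw times cut $[0,T_{n+1}]$ into intervals of relative lengths $d_i$. For fixed $L$, the law of large numbers shows that, with probability tending to one,
$$L/n\le\sum_id_i^2\le3L/n,\qquad \sum_id_i^{2\pi}\le C(L/n)^{2\pi-1}.$$
Condition on such lengths. Then $\xi_k=\sum_id_i(K\mathbf 1\{y_i=k\}-1)$, where the states $y_i$ are independent and uniform. For $n$ large we have $K\ge2$ and $v\le1$. Hence $\mathbb E\xi_k^2\ge v^2/2$, and Rosenthal's inequality gives
$$\mathbb E|\xi_k|^{2\pi}\le C(v^{2\pi}+v^{4\pi-2})\le Cv^{2\pi}.$$
It follows that $\mathbb ES^2\ge v^2/2$ and $\mathbb ES^4\le Cv^4$. By the Paley–Zygmund and Markov inequalities, $v/2\le S\le Cv$ with probability at least $c$. These constants do not depend on $c_0$.

Now $K^sv\le c_0^{s+1/2}$ and $s>1/\pi$. For $c_0$ small, (14) shows that on this event $\bar g\in\mathcal F_{s,\pi,q}(M_1)$ and
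$$\|\bar g-f_0\|_\pi\ge c\,(n/L)^{-s/(2s+1)}.$$
Lemma 4.3 concludes. $\square$

### 4.8. Proof of Theorem 3.4

By coupling, the $2Q$ stretches can be replaced by independent ones outside an event of probability $O(n^{-a})$. This event contributes $O(n^{-a}(\log n)^\pi)$ to the risk, which is negligible because $a>\pi/2>\rho(s)$. Once $\log n\ge M_2$, the final restriction and projection can only reduce the loss. We may thus work with independent stretches and ignore these two operations.

Consider $Q$ independent variables with common mean and variance at most $v$. If their median is farther than $y\sqrt v$ from the mean, so are at least $(Q+1)/2$ of them. By Chebyshev's inequality, this has probability at most $2^Qy^{-(Q+1)}$. Since $Q+1>\pi$, the deviation of the median has $\pi$-th moment at most $Cv^{\pi/2}$.

Fix a level and put
$$t=(D/n)^{1/2},\qquad \zeta=|z|_\pi,\qquad E=|\bar z-z|_\pi,\qquad \xi=W-\langle u,z\rangle.$$
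By Lemma 4.1, $\mathbb EE^\pi\le Ct^\pi$. The same lemma, applied conditionally on the first $Q$ stretches, gives
$$\mathbb E|\xi|^\pi\le Ct^\pi,\qquad \mathbb P(\xi>t/2\mid\text{first }Q\text{ stretches})\le CD^{-\varepsilon(Q+1)/2}\le CD^{-\pi/2}.$$
The choice of $u$ also ensures that $\zeta-2E\le\langle u,z\rangle\le\zeta$. Let $\ell$ be the loss at this level.

- Suppose $\zeta\ge t/2$. Discarding the level forces $\zeta\le t+2E+|\xi|$. Hence $(\mathbb E\ell^\pi)^{1/\pi}\le Ct$.
- Suppose $\zeta<t/2$. Keeping the level forces $\xi>t/2$. Hence $(\mathbb E\ell^\pi)^{1/\pi}\le\zeta+CtD^{-1/2}=\zeta+Cn^{-1/2}$.

In both cases $(\mathbb E\ell^\pi)^{1/\pi}\le C\min(\zeta,t)+Cn^{-1/2}$. Summing over the levels as in step 4 of Section 4.4 gives (1). $\square$
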